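# Efficient Estimation of Confounded Linear MDPs with Arbitrarily Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Markov decision process (MDP) is meant for state spaces that are too large to learn, yet the efficiency theory of off-policy evaluation (OPE) in this model relies on estimating the transition kernel. We find the exact local asymptotic minimax variance of OPE in the confounded linear MDP of Lu et al. (2022), with no restriction on the number of states and no smoothness assumption on the kernel. The bound is explicit. Its transition part is built from Fisher informations on the symmetric tensor powers of the feature space, one for each number of times a state is reached. A single polynomial-time estimator attains it. When the number of states $S$ is proportional to the sample size $n$, the classical semiparametric bound is in general unattainable, and variance-weighted least squares can be beaten by a factor exponential in $n/S$. The two-stage estimator of Lu et al. is not efficient, which answers their open question.

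## 1 Introduction

Offline reinforcement learning draws conclusions about a policy from data that were logged under another one. Its basic statistical task is OPE, the estimation of the discounted reward of a target policy. Two difficulties are common in applications. Unrecorded variables may affect both the logged actions and the rewards, and the state space may be so large that most states appear only a few times.

Lu et al. (2022) address both difficulties by combining an instrumental variable with a linear MDP. They prove that a two-stage estimator is asymptotically normal, and they ask whether it is semiparametrically efficient.

For a fixed finite MDP, this can be decided by a tangent space calculation. That calculation does not cover the situation for which the linear model is intended. The efficient influence function depends on the transition probabilities into each individual state. These cannot be estimated when the number of states is comparable to $n$, although the policy value can still be estimated at rate $n^{-1/2}$. This leaves three questions. **(a)** What is the smallest attainable variance when the number of states is unrestricted? **(b)** Does one tractable estimator attain it and support inference? **(c)** How far from it are the known estimators and the classical bound?

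### 1.1 Contribution

**(a) An exact efficiency bound.** We describe an MDP by its *profile*, which records everything except the names of the states. Theorem 4.1 gives a local minimax lower bound $v=v_R+v_P$ at every nondegenerate profile. The reward term depends on how often state-action pairs repeat. The transition term comes from the following observation: $m$ transitions that end in the same state again obey a linear model, with feature $\phi_1\odot\cdots\odot\phi_m$.

**(b) An estimator that attains it.** Theorem 4.2 shows that one estimator, computable in time $\widetilde O(n^2)$, is asymptotically normal and attains $v$ at all such profiles. It never estimates the transition kernel. For a fixed linear MDP on a compact Euclidean state space, it attains the classical transition bound with no condition on the kernel.

**(c) Separations.** Proposition 4.2 gives an MDP of dimension three in which, up to a common factor,

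$$\text{classical bound}=0,\qquad v=e^{-3n/(4S)},\qquad \text{variance of weighted least squares}\ge 1 .$$

The transition results also hold for ordinary linear MDPs with known rewards, where they appear to be new as well.

### 1.2 Related Work

**Off-policy evaluation in linear MDPs.** Duan et al. (2020), Hao et al. (2021) and Amortila et al. (2026) analyze least squares estimators, and Min et al. (2021) improve them by variance weighting. Kallus and Uehara (2022) give efficiency bounds for unrestricted MDPs. The closest work is Xie et al. (2023). They derive the classical bound for a fixed unconfounded linear MDP and attain it when the infinite-dimensional nuisance is estimated at rate $n^{-1/4}$. We need no such estimate, and we find the bound that applies when none exists.

**Causal reinforcement learning.** Liao et al. (2021), Fu et al. (2022) and Xu et al. (2023) use instruments under other identifying assumptions. Hahn (2002), Kolesár (2018) and van der Laan et al. (2025) study efficiency when the number of *instruments* grows. Here that number is fixed and the state space grows.

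**Semiparametric statistics.** The states are incidental parameters in the sense of Neyman and Scott (1948). Efficiency with such parameters is studied by Bickel and Klaassen (1986), Strasser (1996) and Zhang (2005). Robins and Ritov (1997) showed that classical bounds can be unattainable without smoothness. We borrow several ideas:

- Optimality up to relabeling appears in Orlitsky and Suresh (2015). Han and Niles-Weed (2024) compare random relabelings with independent mixtures.
- Leave-one-out estimators of zero go back to Hoeffding (1977) and underlie the jackknife estimator of Angrist et al. (1999).
- The duality in Lemma B.2 is that of Barankin (1949).
- Lemma C.1 is in the spirit of Chatterjee (2008).

## 2 Preliminaries

We fix notation in Section 2.1, state the model in Sections 2.2 and 2.3, and define profiles in Section 2.4.

### 2.1 Notation

We write $|\cdot|$ for the mass of a measure or the size of a multiset, and $\|b\|_J^2=b^\top Jb$. The symmetric product $b_1\odot\cdots\odot b_m$ averages $b_1\otimes\cdots\otimes b_m$ over all orderings, so that $\langle\xi^{\otimes m},b_1\odot\cdots\odot b_m\rangle=\prod_i\xi^\top b_i$. The symbol $\widetilde O$ hides powers of $\log n$. A *loss* $\ell$ is a bounded, continuous, even, nonnegative function that is nondecreasing on $[0,\infty)$. Its mean under $\mathcal N(0,v)$ is $\mathcal R_\ell(v)$.

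### 2.2 Confounded Linear MDPs

The dimension $d$, the discount $\gamma\in[0,1)$, the finite action set $\mathcal A$ and the finite instrument set $\mathcal Z$ are fixed.

To treat all state spaces together, we write a state as a point of $\mathcal S=\mathcal U\times[0,1]$. The first coordinate is a *descriptor* $u$ in a fixed compact Euclidean set, and contains what is known about the state. The second is a *label*, which only tells states apart. A finite MDP uses finitely many points of $\mathcal S$. The features $\phi(u,a)$ and the target policy $\pi^e(a|u)$ are known and continuous in $u$. Continuity is no restriction, since they may be taken as coordinates of $u$.

**Assumption 2.1 (Linear structure).** The set $\mathcal F=\phi(\mathcal U\times\mathcal A)$ lies in the unit ball and spans $\mathbb R^d$. For an unknown vector $w$ and an unknown $\mathbb R^d$-valued measure $\nu$,

$$R(s,a)=\phi(u,a)^\top w,\qquad P(\cdot\,|s,a)=\phi(u,a)^\top\nu(\cdot).$$

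The vector $\nu_0=\nu(\mathcal S)$ is known, as the unique solution of $\phi^\top\nu_0=1$ on $\mathcal F$.

### 2.3 Data Generation and Policy Evaluation

We observe i.i.d. transitions $X_i=(s_i,a_i,z_i,r_i,s_i')$, $i\le n$, with $|r_i|\le2$. Let $\phi_i$ be the feature of $(s_i,a_i)$, $u_i'$ the descriptor of $s_i'$, and $\iota_i\in\mathbb R^{\mathcal Z}$ the indicator vector of $z_i$. Put $\epsilon_i=r_i-\phi_i^\top w$.

**Assumption 2.2 (Instrumental variable).** Given $(s_i,a_i)$, the variables $z_i,r_i,s_i'$ are independent and $s_i'\sim P(\cdot|s_i,a_i)$. Moreover $\mathbb E[\epsilon_i|z_i]=0$, and $D=\mathbb E[\iota_i\phi_i^\top]$ has rank $d$.

This is the model of Lu et al., with their bounds on $w$, $\nu$ and $\epsilon$ replaced by boundedness of the reward. An *instance* $\mathsf P$ is an MDP together with such a data distribution. Let $\rho$ be the law of $\phi_i$, $\bar\phi=\mathbb E\phi_i$ and $\Lambda=\mathbb E\phi_i\phi_i^\top\succeq D^\top D$.

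With $\phi_\pi(u)=\sum_a\pi^e(a|u)\phi(u,a)$, the value function of $\pi^e$ is

$$V(u)=\phi_\pi(u)^\top\theta,\qquad\theta=(I-\gamma A)^{-1}w,\qquad A=\int\nu(ds)\,\phi_\pi(u)^\top .$$

The inverse exists because $A$ does not increase the norm $\theta\mapsto\max_{\mathcal F}|\phi^\top\theta|$. The target is $\psi=V(u_0)$ for a fixed $u_0$. We write $c=(I-\gamma A)^{-\top}\phi_\pi(u_0)$.

### 2.4 State Profiles

Let $\mu$ be the sum of the laws of $s_1$ and $s_1'$. The *type* of a state $s$ is $\tau=(u,\lambda,\omega,\zeta)$, where

$$\lambda=n\mu(\{s\}),\qquad \mathbb P\big(s_1\in ds,\ (a_1,z_1,r_1)\in\cdot\big)=\omega(\cdot)\,\mu(ds),\qquad\nu(ds)=\zeta\,\mu(ds).$$

Thus $\lambda$ is the expected number of appearances of $s$, and $\omega$ and $\zeta$ describe its exits and its entries. The density $\zeta$ exists and is bounded. Indeed, any vector $b$ with $\phi^\top b\ge0$ on $\mathcal F$ satisfies $b^\top\Lambda b\le\|b\|\,\bar\phi^\top b$, and hence $\|b\|\le\bar\phi^\top b/\sigma_{\min}(\Lambda)$.

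The *profile* $\Pi_n(\mathsf P)$ is the image of $\mu$ under the type map. For a finite MDP, it determines the data distribution and the value up to relabeling. We allow $\lambda\in[0,\infty]$, give $\omega$ the weak topology, and fix a metric for weak convergence of profiles. Every sequence of instances with $\sigma_{\min}(D)$ bounded below has a subsequence along which the profiles converge.

Let $\mathbb E_{\rm out}$ denote expectation when $(\tau,a,z,r)$ is drawn from $\Pi(d\tau)\,\omega(da,dz,dr)$. This law determines $\rho,\bar\phi,\Lambda$ and $D$. We call $\Pi$ *admissible* if two conditions hold. First, for almost every type, $|\omega|+\bar\phi^\top\zeta=1$, $\phi^\top\zeta\ge0$ on $\mathcal F$, and $z$ and $r$ are independent given $a$ under $\omega$. Second,

$$\int|\omega|\,d\Pi=1,\qquad\int\zeta\,d\Pi=\nu_0,\qquad\mathbb E_{\rm out}[\iota(r-\phi^\top w)]=0\ \text{ for some }w.\tag{1}$$

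The limits just described are admissible. Set $A=\int\zeta\,\phi_\pi(u)^\top d\Pi$.

**Assumption 2.3 (Nondegenerate profile).** The profile $\Pi$ is admissible, $D$ has rank $d$, every instrument value has positive probability, and $\max_{\mathcal F}|\phi^\top w|<2$.

Near such a profile, $w,A,\theta$ and $c$ are continuous. We write $\mathcal B_n(\Pi,\delta)$ for the set of instances whose profile at sample size $n$ is within $\delta$ of $\Pi$.

## 3 Warm-up: Confounded Contextual Bandits

We begin with $\gamma=0$ and an arbitrary number of states. The target is then $\psi=c^\top w$.

### 3.1 An Estimator with Averaged Instruments

Instruments and rewards are independent within a state-action pair, so their pairing in the data is pure noise. We average it out.

Let $k_i$ be the number of $l\le n$ with $(s_l,a_l)=(s_i,a_i)$. Let $\bar\iota_i$ and $\bar r_i$ be the averages of $\iota_l$ and $r_l$ over these $l$. Put

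$$\widehat D=\frac1n\sum_i\iota_i\phi_i^\top,\qquad\widetilde w=\widehat D^{+}\,\frac1n\sum_i\iota_ir_i,\qquad\widehat\epsilon_i=r_i-\phi_i^\top\widetilde w,$$

$$\widehat\Omega=\frac1n\sum_i\widehat\epsilon_i^{\,2}\iota_i\iota_i^\top-\frac1n\sum_{i:k_i\ge2}\frac{k_i}{k_i-1}(r_i-\bar r_i)^2(\iota_i-\bar\iota_i)(\iota_i-\bar\iota_i)^\top .$$

In this section $\widehat c=c=\phi_\pi(u_0)$. Define

$$\widehat q=\arg\min\Big\{q^\top\widehat\Omega q+\frac{\|q\|^2}{\log n}:\ \widehat D^\top q=\widehat c\Big\},\qquad\widehat\psi_R=\widehat c^{\,\top}\widetilde w+\frac1n\sum_i\widehat q^{\,\top}\bar\iota_i\,\widehat\epsilon_i.\tag{2}$$

### 3.2 Theoretical Properties of the Estimator

Given $(\tau,a)$, let $k=1+\mathrm{Poisson}(\lambda\omega(a))$, with $k=\infty$ if $\lambda=\infty$. Define

$$\Omega=\mathbb E_{\rm out}\Big[\epsilon^2\iota\iota^\top-\Big(1-\frac1k\Big)\mathrm{Var}(r|\tau,a)\,\mathrm{Cov}(\iota|\tau,a)\Big],\qquad v_R=\min_{D^\top q=c}q^\top\Omega q.\tag{3}$$

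**Corollary 3.1 (Efficiency: Confounded Bandit).** Let $\gamma=0$ and let $\Pi$ satisfy Assumption 2.3. The local asymptotic minimax variance, in the sense of Theorems 4.1 and 4.2, is $v_R$, and $\widehat\psi_R$ attains it. The two-stage estimator of Lu et al. has asymptotic variance

$$q_0^\top\Omega q_0+\mathbb E_{\rm out}\big[(1-1/k)\,\mathrm{Var}(r|\tau,a)\,\mathrm{Var}(q_0^\top\iota|\tau,a)\big]$$

for a vector $q_0$ with $D^\top q_0=c$.

*Proof.* See Appendix A. ∎

When no state repeats, $v_R$ is the method-of-moments bound of Chamberlain (1987). The conditional independence of $z$ and $r$ then has no value. Formula (3) measures its value as repetitions appear.

## 4 Confounded Markov Decision Processes

We now let $\gamma\in[0,1)$. The transition term is obtained by looking backward from the next state.

Let $\mathbb E_{\rm in}$ denote expectation when $\tau$ is drawn from $(\bar\phi^\top\zeta)\,\Pi(d\tau)$, and put $\xi=\zeta/\bar\phi^\top\zeta$. By Bayes' rule, a transition that enters a state of this type has feature law

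$$\rho_\xi(d\phi)=\phi^\top\xi\,\rho(d\phi).$$

If $\lambda=\infty$, set $m=\infty$. If $\lambda<\infty$, draw independently

- the number of entries, $m=1+\mathrm{Poisson}(\lambda\bar\phi^\top\zeta)$;
- the exits $W$, a Poisson sample of triples $(a,z,r)$ with intensity $\lambda\omega$.

Then draw $\phi_1,\dots,\phi_m$ i.i.d. from $\rho_\xi$, and put $Y=(u,m,W)$. Given $Y$, the entering features have density $\langle M,\Phi_m\rangle$ with respect to $\rho^{\otimes m}$, where

$$\Phi_m=\phi_1\odot\cdots\odot\phi_m,\qquad M=\mathbb E_{\rm in}[\xi^{\otimes m}\mid Y].$$

This density is linear in $M$. Its Fisher information, an operator on symmetric tensors, is

$$J_m(M)=\int\frac{\Phi_m\Phi_m^\top}{\langle M,\Phi_m\rangle}\,d\rho^{\otimes m}.$$

To allow zero denominators, let $J_{m,\eta}(M)$ have $\eta>0$ added to the denominator. We define $J_m(M)^{-1}$ as the decreasing limit of $J_{m,\eta}(M)^{-1}$ as $\eta\downarrow0$.

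For $b\in\mathbb R^d$, let $b^{[m]}=b\odot\bar\phi\odot\cdots\odot\bar\phi$, with $m$ factors. Define a random symmetric $d\times d$ matrix $\Gamma$ by

$$b^\top\Gamma b=\begin{cases}m\,\big\|b^{[m]}\big\|^2_{J_m(M)^{-1}}-(m-1)\,\mathbb E_{\rm in}[(b^\top\xi)^2\mid Y],&m<\infty,\\[4pt]\|b\|^2_{J_1(\xi)^{-1}},&m=\infty.\end{cases}\tag{4}$$

With $b_\alpha(u)=\gamma V(u)c-\alpha$, the efficiency bound is

$$\boxed{\ v(\Pi)=v_R+v_P,\qquad v_P=\min_{\alpha\in\mathbb R^d}\mathbb E_{\rm in}\big[b_\alpha(u)^\top\Gamma\,b_\alpha(u)\big].\ }\tag{5}$$

Two comparisons are useful. Replacing $\Gamma$ by $J_1(\xi)^{-1}$ gives the classical bound $v_P^{\rm cl}$. It corresponds to the scores $\phi^\top\dot\xi(s')/\phi^\top\xi(s')$ with $\mathbb E\,\dot\xi(s')=0$. Replacing $\Gamma$ by $J_1(\mathbb E_{\rm in}[\xi|u])^{-1}$ gives $v_P^{\rm agg}$, the classical bound after states with equal descriptors are merged.

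Call a bounded symmetric function $F$ on $\mathcal F^m$ *unbiased for $b$* if

$$\int F\,\Phi_m\,d\rho^{\otimes m}=m\,b^{[m]}.\tag{6}$$

By polarization, this holds exactly when $\int F\,d\rho_\xi^{\otimes m}=m\,b^\top\xi$ for all $\xi$ in a nonempty relatively open subset of $\{\bar\phi^\top\xi=1\}$.

**Proposition 4.1 (Variational Form of the Bound).** On $\{m<\infty\}$,

$$b^\top\Gamma b=\inf_{F\text{ unbiased for }b}\ \mathbb E_{\rm in}\Big[(b^\top\xi)^2+\frac{(F-m\,b^\top\xi)^2}{m}\,\Big|\,Y\Big],\tag{7}$$

$$\mathbb E_{\rm in}[J_1(\xi)^{-1}\mid Y]\ \preceq\ \Gamma\ \preceq\ J_1(\mathbb E_{\rm in}[\xi\mid Y])^{-1}.\tag{8}$$

For all $m$, $0\preceq\Gamma\preceq\sigma_{\min}(\Lambda)^{-2}I$. Moreover $v_P^{\rm cl}\le v_P\le v_P^{\rm agg}$. Every least squares estimator of $A$ with a bounded positive weight function of $\phi$ has transition variance at least $v_P^{\rm agg}$.

*Proof.* See Appendix B.1. ∎

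### 4.1 A Corrected Estimator for Confounded MDPs

**Stage one.** Let $\widehat\Lambda=\frac1n\sum_i\phi_i\phi_i^\top$ and $\widehat A=\widehat\Lambda^{-1}\frac1n\sum_i\phi_i\phi_\pi(u_i')^\top$. Compute $\widehat\theta$ and $\widehat c$ from $\widehat A$ and $\widetilde w$, and then compute $\widehat\psi_R$ by (2). Put

$$\widehat y_i=\gamma\,\widehat c^{\,\top}\widehat\Lambda^{-1}\phi_i\,\big(\phi_\pi(u_i')^\top\widehat\theta-\phi_i^\top\widehat A\widehat\theta\big).$$

**Stage two.** In a linear MDP, every function of the next state has a conditional mean that is linear in $\phi_i$. This remains true when the function is computed from the other transitions. We use this fact to build control variates.

Each transition leaves an *exit mark* $(a_i,z_i,r_i)$ at $s_i$ and an *entry mark* $\phi_i$ at $s_i'$. Embed the disjoint union of the two mark spaces in a Euclidean space. For a multiset $N$ of marks, consider the functions

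$$h(u,N)=\chi(|N|)\,\varphi_0(u)\prod_{l=1}^{p}\frac{\sum_{o\in N}\varphi_l(o)}{1+|N|}.$$

Here $p\ge0$, the $\varphi_l$ are monomials, and $\chi$ is the constant $1$ or the indicator of one integer. Rescale each $h$ so that $|h|\le1$ and its first and second differences under adding marks are at most $(1+|N|)^{-1}$ and $(1+|N|)^{-2}$.

Enumerate all pairs $(f_j,h_j)$, with $f_j$ a monomial on $\mathcal F$, in order of increasing size (the sum of $p$, the degrees and the integer in $\chi$). Keep the first $\lceil\log n\rceil$ pairs.

Let $N_i$ be the marks left at $s_i'$ by transitions other than $i$, and put $h_{ij}=h_j(u_i',N_i)$. Let $\widehat f_{ij}$ and $\widehat h_{ij}$ be the least squares residuals of $f_j(\phi_i)$ and $h_{ij}$ on $\phi_i$. Define vectors $\widehat C_i$ and $\widehat B_i$ by

$$\widehat C_{ij}=\widehat f_{ij}\widehat h_{ij},\qquad\widehat B_{ij}=\sum_{l\ne i}\widehat f_{lj}\big(h_{lj}-h_{lj}^{(-i)}\big),$$

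where $(-i)$ means that transition $i$ is deleted. Finally, set

$$\widehat G(t)=\frac1n\sum_i\Big[(\widehat y_i+t^\top\widehat C_i)^2+(t^\top\widehat C_i)(t^\top\widehat B_i)\Big],\qquad\widehat t=\arg\min_t\Big\{\widehat G(t)+\frac{\|t\|^2}{\log n}\Big\},$$

$$\widehat\psi=\widehat\psi_R+\frac1n\sum_i\widehat t^{\,\top}\widehat C_i,\qquad\widehat v=\widehat q^{\,\top}\widehat\Omega\widehat q+\widehat G(\widehat t).\tag{9}$$

If a required inverse or unique minimizer does not exist, output zero. The running time is $\widetilde O(n^2)$.

### 4.2 Minimax Lower Bound

**Theorem 4.1 (Lower Bound: Confounded MDP).** Let $\Pi$ satisfy Assumption 2.3. For every $\delta>0$, every loss $\ell$ and every sequence of estimators $T_n$,

$$\liminf_{n\to\infty}\ \sup_{\mathsf P\in\mathcal B_n(\Pi,\delta)}\mathbb E_{\mathsf P}\,\ell\big(\sqrt n\,(T_n-\psi(\mathsf P))\big)\ \ge\ \mathcal R_\ell(v(\Pi)).$$

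*Proof.* See Appendix B.2. ∎

The hard instances have $O(n)$ states. The proof even tells the learner that the instance belongs to a given finite list, up to relabeling.

### 4.3 Asymptotic Analysis

**Theorem 4.2 (Attainment: Confounded MDP).** Let $\Pi$ satisfy Assumption 2.3, and let $\Pi_n(\mathsf P_n)\to\Pi$, possibly along a subsequence. There are numbers $v_n\ge0$ such that:

1. the bounded Lipschitz distance between the law of $\sqrt n(\widehat\psi-\psi(\mathsf P_n))$ and $\mathcal N(0,v_n)$ tends to zero;
2. $\widehat v-v_n\to0$ in probability;
3. $\limsup_nv_n\le v(\Pi)$.

Consequently, for every loss,

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathsf P\in\mathcal B_n(\Pi,\delta)}\mathbb E_{\mathsf P}\,\ell\big(\sqrt n(\widehat\psi-\psi(\mathsf P))\big)=\mathcal R_\ell(v(\Pi)).$$

*Proof.* See Appendix B.3. ∎

Wald intervals based on $\widehat v$ therefore have asymptotically exact coverage whenever $v_n$ stays away from zero.

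Consider a fixed instance whose states are determined by their descriptors. Its atoms have $m=\infty$, and all other states have $m=1$ and $M=\xi$. Hence $v_P=v_P^{\rm cl}$, whatever the kernel.

**Remark 4.1.** For an ordinary linear MDP with known rewards and $\Lambda\succ0$, both theorems hold with $v=v_P$. One deletes $z$ and $r$ from the marks, and deletes $q$, $\dot w$ and the third constraint in (1) from the proofs.

### 4.4 Comparison with Existing Estimators

**Example 4.1.** Let $d=3$ and $\gamma>0$, with one action, $w=(1,-1,0)$ and noiseless rewards. The logged state is uniform on four states with features

$$e_1,\qquad\tfrac12(e_1+e_3),\qquad e_2,\qquad\tfrac12(e_2+e_3),$$

and $z$ records which one was drawn. The initial state has feature $e_3$, and the third coordinate of $\nu$ is a point mass there. The first two coordinates of $\nu$ are uniform on two disjoint sets of $S/2$ further states. In each set, half of the states have feature $e_1$ and half have feature $e_2$. The descriptor is the feature.

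**Proposition 4.2 (Separation).** If $n/S\to x\in[0,\infty]$ in Example 4.1, then

$$v_P^{\rm cl}=0,\qquad v(\Pi)=\frac{6\gamma^2}{(1-\gamma)^2}\,e^{-3x/4},\qquad v_P^{\rm agg}=\frac{6\gamma^2}{(1-\gamma)^2}.$$

The two-stage estimator and variance-weighted least squares both have asymptotic variance at least $v_P^{\rm agg}$.

*Proof.* See Appendix B.4. ∎

## 5 Conclusions

We have found the efficiency bound for OPE in confounded linear MDPs with an unrestricted state space, and an estimator that attains it. Repeated visits to a state carry information that least squares ignores, even when they are too few to estimate any transition probability.

The results are asymptotic. They assume independent transitions and keep $d$, $\gamma$, $\mathcal A$ and $\mathcal Z$ fixed. The case in which the numbers of instruments and of states are both proportional to $n$ remains open.

## A Proof in Section 3: Confounded Contextual Bandit

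**Lemma A.1.** Let $\Pi_n(\mathsf P_n)\to\Pi$ as in Theorem 4.2. Put $R_n=\sum_i\bar\iota_i\epsilon_i$ and $\Omega_n=\mathrm{Cov}(R_n)/n$. Then $\mathbb ER_n=0$, $\Omega_n\to\Omega$ and $\widehat\Omega-\Omega_n=O_P(n^{-1/2})$. Each coordinate of $R_n$ is $O(1)$-local in the sense of Appendix C.

*Proof.* Condition on all the state-action pairs. For one pair, let $p,\mathsf C$ be the conditional mean and covariance of $\iota$, and let $\beta,\sigma^2$ be those of $\epsilon$. If the pair is visited $k$ times, it contributes $k\,\bar\iota\,\bar\epsilon$ to $R_n$, and the two averages are independent. This contribution has

$$\text{mean }\ kp\beta,\qquad\text{covariance }\ k(\sigma^2pp^\top+\beta^2\mathsf C)+\sigma^2\mathsf C.\tag{10}$$

The conditional mean of $R_n$ is thus an i.i.d. sum, centered because $\mathbb E[p\beta]=\mathbb E[\iota\epsilon]=0$. By the law of total covariance, $\Omega_n$ is given by (3) with $k-1\sim\mathrm{Bin}(n-1,\lambda\omega(a)/n)$. The integrand, weighted by $\omega(a)$, is bounded and converges along every convergent sequence of types. Hence $\Omega_n\to\Omega$.

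With $\epsilon_i$ in place of $\widehat\epsilon_i$, the matrix $\widehat\Omega$ is unbiased for $\Omega_n$, because

$$(r_i-\bar r_i)^2(\iota_i-\bar\iota_i)(\iota_i-\bar\iota_i)^\top$$

has conditional mean $(1-1/k)^2\sigma^2\mathsf C$. Changing one transition changes this matrix by $O(1/n)$. The Efron–Stein inequality and $\widetilde w-w=O_P(n^{-1/2})$ give the rate.

Finally, $(\sum\iota)(\sum\epsilon)/k$ has first differences $O(1)$ and second differences $O(1/(1+k))$. This is locality, with the state-action pairs as sites. ∎

**Proof of Corollary 3.1.** If $\gamma=0$, then $v_P=0$, $\widehat y_i=0$ and $\widehat t=0$. The first claim follows from Theorems 4.1 and 4.2.

The estimator of Lu et al. is two-stage least squares on $\iota$. Let $\mathsf D=\mathbb E\iota\iota^\top$ and $q_0=\mathsf D^{-1}D(D^\top\mathsf D^{-1}D)^{-1}c$. Its error is exactly $\widehat q_0^{\,\top}\frac1n\sum_i\iota_i\epsilon_i$, where $\widehat q_0$ is the sample version of $q_0$. Its asymptotic variance is therefore $q_0^\top\mathbb E_{\rm out}[\epsilon^2\iota\iota^\top]q_0$. Now use (3). ∎

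## B Proof in Section 4: Confounded Markov Decision Process

### B.1 Proof of Proposition 4.1

For a symmetric tensor $T$ we have $\int\langle T,\Phi_m\rangle^2d\rho^{\otimes m}=\langle T,\Lambda^{\otimes m}T\rangle$. Hence $J_{m,\eta}(M)$ is invertible. Subject to (6), the integral $\int F^2(\langle M,\Phi_m\rangle+\eta)\,d\rho^{\otimes m}$ is minimized by

$$F_\eta=\frac{m\,\langle J_{m,\eta}(M)^{-1}b^{[m]},\Phi_m\rangle}{\langle M,\Phi_m\rangle+\eta},\tag{11}$$

with value $m^2\|b^{[m]}\|^2_{J_{m,\eta}(M)^{-1}}$. Taking the infimum over $\eta$ gives

$$\inf_F\mathbb E_{\rm in}[F^2|Y]=m^2\|b^{[m]}\|^2_{J_m(M)^{-1}}.$$

An unbiased $F$ has mean $m\,b^\top\xi$ given $(Y,\xi)$, so (7) follows. The case $m=1$ of this calculation reads

$$\|b\|^2_{J_1(\xi)^{-1}}=\inf\Big\{\int f^2\,d\rho_\xi:\ \int f\phi\,d\rho=b\Big\}.\tag{12}$$

Restricting (7) to $F=\sum_if(\phi_i)$ gives the upper bound in (8). The choice $f=\phi^\top\Lambda^{-1}b$ gives the uniform bound on $\Gamma$.

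For the lower bound in (8), fix $\xi$ and an unbiased $F$. Put $f(\phi)=\mathbb E_\xi[F|\phi_1=\phi]-(m-1)b^\top\xi$. Pairing (6) with $a\odot\xi\odot\cdots\odot\xi$, for arbitrary $a\in\mathbb R^d$, shows that $\int f\phi\,d\rho=b$. Projection onto additive functions gives $\mathrm{Var}_\xi F\ge m\,\mathrm{Var}_\xi f$. Thus

$$(b^\top\xi)^2+\frac{\mathrm{Var}_\xi F}{m}\ \ge\ \int f^2d\rho_\xi,$$

and (12) applies.

By (12), $J_1(\xi)^{-1}$ is concave in $\xi$. Jensen's inequality and (8) give $v_P^{\rm cl}\le v_P\le v_P^{\rm agg}$.

Least squares with weight $g(\phi)$ has transition influence function

$$y(\phi,u)=\gamma\,c^\top\Big(\int g\phi\phi^\top d\rho\Big)^{-1}\phi\,g(\phi)\,\big(V(u)-\phi^\top A\theta\big).$$

We have $\int y(\phi,u)\phi\,d\rho=b_\alpha(u)$ for one $\alpha$ and all $u$. Given $u$, the feature has law $\rho_{\mathbb E_{\rm in}[\xi|u]}$. So (12) gives $\mathbb Ey^2\ge v_P^{\rm agg}$. ∎

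### B.2 Proof of Theorem 4.1

We first reduce to MDPs with finitely many kinds of states. We then find a least favorable change in the numbers of states of each kind, and hide it by random relabeling. Write

$$Q(q,\alpha)=q^\top\Omega q+\mathbb E_{\rm in}[b_\alpha^\top\Gamma b_\alpha],$$

so that $v(\Pi)$ is the minimum of $Q$ subject to $D^\top q=c$. We may assume $v(\Pi)>0$. Fix $0<v'<v(\Pi)$.

**Block models.** Fix finite sets $\mathcal U_0\subset\mathcal U$ and $\mathcal R_0\subset[-2,2]$. A *kind* is a triple $\tau=(u,\tilde\omega,\tilde\zeta)$ such that:

- $u\in\mathcal U_0$;
- $\tilde\omega$ is a strictly positive measure on $\mathcal A\times\mathcal Z\times\mathcal R_0$ under which $z$ and $r$ are independent given $a$;
- $\phi^\top\tilde\zeta>0$ on $\mathcal F$.

A state of this kind has exit probabilities $\tilde\omega/n$ and $\nu(\{s\})=\tilde\zeta/n$.

A *block model* has about $n\kappa_\tau$ states of kind $\tau$, for finitely many weights $\kappa_\tau>0$. For each $u\in\mathcal U_0$, we require the vectors $(\tilde\omega,\tilde\zeta)$ of its kinds to span their ambient space.

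A block model also has finitely many *balancing states*, whose probabilities are of constant order. For each $z$ and each sign, there is one with $\nu(\{s\})=0$ that emits only $(a_*,z,\pm2)$, for a fixed action $a_*$. One more has no exits and has $\phi^\top\nu(\{s\})>0$ on $\mathcal F$. Their parameters are chosen so that (1) holds. Since $|\phi^\top w|<2$, they can absorb any sufficiently small violation of (1) through a change of the same order.

In the limiting profile of a block model, the balancing states are exactly those with $\lambda=\infty$. Let $Q^-$ be $Q$ with both expectations restricted to $\{\lambda<\infty\}$, minus

$$\mathbb E_{\rm out}[q^\top\iota\epsilon;\lambda<\infty]^2\big/\mathbb P_{\rm out}(\lambda<\infty).$$

Let $v^-$ be the infimum of $Q^-$ subject to $D^\top q=c$.

**Lemma B.1 (Reduction).** Every neighborhood of $\Pi$ contains the profile of a block model with $v^->v'$.

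*Proof.* We use the following fact, which is proved by passing to convergent subsequences of coefficients.

$(*)$ Suppose quadratic polynomials $Q_j$ have bounded coefficients, $\liminf Q_j\ge Q$ pointwise, $Q$ is strictly convex, and $(D_j,c_j)\to(D,c)$. Then $Q_j$ is eventually strictly convex, and the lower limit of the constrained minima is at least the constrained minimum of $Q$.

*Step 1: strict convexity.* Let $\Pi_0$ be the profile of an instance with atomless labels, the same law of $(u,a,z)$, rewards $\pm2$ of conditional mean $\phi^\top w$, and $\xi\equiv\nu_0$. It has $\Omega\succ0$ and $\Gamma=\Lambda^{-1}$.

The mixture $(1-\eta)\Pi+\eta\Pi_0$ is admissible and has the same $\rho,D,w$ as $\Pi$. Along such mixtures $\Omega$ is linear. For a fixed function $b(u)$, the quantity $\mathbb E_{\rm in}[b^\top\Gamma b]$ is concave, since (7) writes it as an infimum of linear functionals. Hence the mixture has strictly convex $Q$.

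As $\eta\to0$, its $c$ and $V$ converge uniformly to those of $\Pi$. With $\Omega$ and $\Gamma$ held at their values under $\Pi$, the numbers $\sqrt{v_R}$ and $\sqrt{v_P}$ are Lipschitz in $c$ and in the function $Vc$. So the lower limit of the mixture's bound is at least $v(\Pi)$. We may therefore assume that $Q$ is strictly convex.

*Step 2: positivity.* Replace $\zeta$ by $(1-\eta)\zeta+\eta(\bar\phi^\top\zeta)\nu_0$. This preserves admissibility, $\Omega$ and the law of $Y$. The density $\langle M,\Phi_m\rangle$ remains at least $(1-\eta)^m$ times its old value, and hence so does $J_m(M)^{-1}$. The same holds for $J_1(\xi)^{-1}$, with factor $1-\eta$.

By (4), the lower limit of $b_\alpha^\top\Gamma b_\alpha$ as $\eta\to0$ is pointwise at least its old value. By Fatou's lemma and $(*)$, we may also assume that $\phi^\top\xi\ge\eta$ on $\mathcal F$, for some $\eta\in(0,1)$.

*Step 3: discretization.* For each $j$, round $u$ and $r$ to finite sets with error at most $1/j$. Choose a measurable finite-valued map $\tau\mapsto(\lambda_j,\omega_j,\zeta_j)$ with these properties:

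- $0<\lambda_j<\infty$ and $\lambda_j\to\lambda$;
- $\omega_j$ is strictly positive, has the required independence, and is within $1/j$ of the rounded $\omega$ in total variation;
- $\|\zeta_j-\zeta\|\le1/j$, and $\phi^\top\zeta_j\ge\eta\,\bar\phi^\top\zeta_j>0$ on $\mathcal F$.

Use the kinds given by the rounded $u$ together with $(\lambda_j\omega_j,\lambda_j\zeta_j)$. Their weights are the image of $(1-\delta_j)\lambda_j^{-1}\Pi$. Add kinds of negligible weight, obeying the same positivity condition, to obtain the spanning property.

If $\delta_j\to0$ slowly enough, the remainders in the three constraints (1) are $\delta_j+o(\delta_j)$, $\delta_j\nu_0+o(\delta_j)$ and $o(\delta_j)$. Balancing states of mass $O(\delta_j)$ supply these remainders. The resulting profiles $\Pi^j$ converge to $\Pi$. Also $\Omega(\Pi^j)\to\Omega$, and the coefficients of $Q_j-Q_j^-$ tend to zero.

It remains to treat $\Gamma$. Couple the two laws defining $\mathbb E_{\rm in}$ so that $\xi_j\to\xi$ in probability. We can do this so that $m_j\to\infty$ in probability on $\{\lambda=\infty\}$. On $\{\lambda<\infty\}$, we can make $Y_j$ the rounding of $Y$ with probability tending to one.

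Fix $\alpha$ and $m_0$. For $m\le m_0$, the minimizer (11) under $\Pi^j$ needs no regularization. Its denominator is eventually at least $(\eta/2)^m$. It is therefore bounded and Lipschitz on $\mathcal F^m$, uniformly in $j$ and $Y_j$.

Evaluate this minimizer at the rounding of $Y$. Since $\rho_j\to\rho$ weakly, it satisfies (6) for $\rho$ and $b_\alpha(u)$ up to a uniform $o(1)$. Adding a term $\langle T,\Phi_m\rangle$ with $T=o(1)$ makes (6) exact. Its objective in (7), averaged over $\{m\le m_0\}$, differs by $o(1)$ between the two profiles. Hence

$$\liminf_j\mathbb E^j_{\rm in}[b_\alpha^\top\Gamma b_\alpha;\,m\le m_0]\ \ge\ \mathbb E_{\rm in}[b_\alpha^\top\Gamma b_\alpha;\,m\le m_0].$$

On $\{m>m_0\}$, use the lower bound in (8). Under the positivity condition, $J_1(\xi)^{-1}$ is continuous in $(\xi,\rho)$. So

$$\liminf_j\mathbb E^j_{\rm in}[b_\alpha^\top\Gamma b_\alpha;\,m>m_0]\ \ge\ \mathbb E_{\rm in}[b_\alpha^\top\Gamma b_\alpha;\,m=\infty].$$

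Add these inequalities, let $m_0\to\infty$, and apply $(*)$ to $Q_j^-$. ∎

From now on, fix such a block model. Its feature law $\rho$ has finite support.

The *record* of a state consists of its descriptor and its counts of exit and entry marks. For any kind $\tau$, let $P_\tau$ make these counts independent Poisson variables with means $\tilde\omega(a,z,r)$ and $\rho(\{\phi\})\,\phi^\top\tilde\zeta$. For functions of the record, put

$$\|F\|^2=\sum_\tau\kappa_\tau\mathrm{Var}_\tau F.$$

A *direction* is a pair $(\dot\kappa,\dot w)$, where $\dot\kappa$ is a finitely supported real function on all kinds, such that

$$\sum_{\tau:u_\tau=u}\dot\kappa_\tau=0\ \ \forall u,\qquad\sum_\tau\dot\kappa_\tau|\tilde\omega_\tau|=0,\qquad\sum_\tau\dot\kappa_\tau\tilde\zeta_\tau=0,\qquad\sum_\tau\dot\kappa_\tau\!\int\!\iota\epsilon\,d\tilde\omega_\tau=D\dot w.\tag{13}$$

Define

$$\dot\psi=c^\top\dot w+\gamma\sum_\tau\dot\kappa_\tau V(u_\tau)\,c^\top\tilde\zeta_\tau,\qquad\|\dot\kappa\|_*=\sup_{\|F\|\le1}\sum_\tau\dot\kappa_\tau\,\mathbb E_\tau F.$$

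**Lemma B.2 (Least Favorable Direction).** Some direction has $\dot\psi^2>v'\|\dot\kappa\|_*^2$.

*Proof.* Adding a function of $u$ to $F$ changes neither $\|F\|$ nor $\sum\dot\kappa_\tau\mathbb E_\tau F$. So normalize $F$ to vanish on empty records. Then $\mathrm{Var}_\tau F\ge P_\tau(\text{empty})(\mathbb E_\tau F)^2$, and $\|\cdot\|$ is a Hilbert norm equivalent to that of $L^2(\sum\kappa_\tau P_\tau)$. Likelihood ratios of Poisson vectors with positive means are square integrable. Hence $F\mapsto\mathbb E_\tau F$ is continuous for every kind.

Suppose the lemma fails. By the Hahn–Banach and Riesz theorems, there is an $F$ with $\|F\|^2\le v'$ and $\sum\dot\kappa_\tau\mathbb E_\tau F=\dot\psi$ for all directions.

A linear functional that vanishes under finitely many linear constraints is a combination of them. Apply this to (13), and subtract a function of $u$ from $F$. We obtain $q,\alpha,k_0$ with $D^\top q=c$ and

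$$\mathbb E_\tau F=\int(q^\top\iota\epsilon-k_0)\,d\tilde\omega+b_\alpha(u)^\top\tilde\zeta\qquad\text{for every kind.}\tag{14}$$

Let $W^*$ list, for each action, the counts of instrument values and the counts of reward values. Write $\tilde\omega(a,z,r)=p_{az}p'_{ar}$ with arbitrary positive factors. The probability of a value of $W^*$ is $e^{-|\tilde\omega|}$ times a positive multiple of a monomial in these factors. Different values give different monomials. Thus $W^*$ is complete, and it is sufficient for the exit counts.

By the Rao–Blackwell theorem, we may assume that $F$ depends on the exits only through $W^*$. Let

$$F_R=\sum_ak_a\,(q^\top\bar\iota_a\bar\epsilon_a-k_0),\qquad F_P=F-F_R,$$

where $k_a,\bar\iota_a,\bar\epsilon_a$ are the count and the averages for action $a$. The mean of $F_R$ is the integral in (14), so $\mathbb E_\tau F_P=b_\alpha^\top\tilde\zeta$.

Let $m$ be the number of entries. Use completeness of $W^*$, and then vary the scale of $\tilde\zeta$ and use completeness of $m$. This gives

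$$\mathbb E_\tau[F_P\mid W^*,m]=m\,b_\alpha^\top\xi\qquad\text{for every kind.}$$

So $F_P$ satisfies (6) for each $(u,W^*,m)$. It is uncorrelated with $F_R$ under every $P_\tau$, and

$$\mathrm{Var}_\tau F_P=(\bar\phi^\top\tilde\zeta)(b_\alpha^\top\xi)^2+\mathbb E_\tau(F_P-m\,b_\alpha^\top\xi)^2.$$

For $m\ge1$,

$$\mathbb P(\mathrm{Poisson}(x)=m)=\frac xm\,\mathbb P(1+\mathrm{Poisson}(x)=m).$$

With (7), this identity gives $\|F_P\|^2\ge\mathbb E_{\rm in}[b_\alpha^\top\Gamma b_\alpha;\lambda<\infty]$. With (10), it shows that $\|F_R\|^2$ equals the part of $q^\top\Omega q$ from $\{\lambda<\infty\}$, plus

$$k_0^2\,\mathbb P_{\rm out}(\lambda<\infty)-2k_0\,\mathbb E_{\rm out}[q^\top\iota\epsilon;\lambda<\infty].$$

Minimizing over $k_0$ gives $\|F\|^2\ge Q^-(q,\alpha)\ge v^->v'$, a contradiction. ∎

The direction may involve kinds that are absent from the block model. Give each of them a weight $\eta>0$. By the spanning property, we can change the old weights by $O(\eta)$ so that $\sum_{\tau:u_\tau=u}\kappa_\tau(\tilde\omega_\tau,\tilde\zeta_\tau)$ is preserved for each $u$.

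Then $\rho,D,w,A$, the laws $P_\tau$ and the balancing states are unchanged. The profile moves by $o(1)$, and $\|\dot\kappa\|_*$ grows by a factor of at most $1+O(\eta)$. So we may assume that $\dot\kappa$ is supported on the kinds of the block model.

**The hard instances.** For $\vartheta\in\mathbb R$, choose integers

$$k_\tau(\vartheta)=n\kappa_\tau+\vartheta\sqrt n\,\dot\kappa_\tau+O(1)$$

whose total for each descriptor does not depend on $\vartheta$. Take $k_\tau(\vartheta)$ states of kind $\tau$, and reward parameter $w+\vartheta\dot w/\sqrt n$. By (13), the constraints (1) are violated by $O(1/n)$. We correct this at the balancing states.

The profiles of these instances converge to that of the block model. Their values satisfy $\sqrt n(\psi_\vartheta-\psi_0)\to\vartheta\dot\psi$. Within each descriptor, assign the kinds to a fixed set of labels uniformly at random. This changes neither the profile nor the value. Let $\mathbb P_\vartheta$ be the resulting law of the data.

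**Lemma B.3 (Local Asymptotic Normality).** There is a number $\mathcal I\le\|\dot\kappa\|_*^2$ such that, under $\mathbb P_0$,

$$\log\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\vartheta\Delta_n-\frac{\vartheta^2\mathcal I}{2}+o_P(1),\qquad\Delta_n\Rightarrow\mathcal N(0,\mathcal I).$$

*Proof.* For a fixed assignment $s\mapsto\tau(s)$, the likelihood is

$$\prod_i\mathbb P(s_i,a_i,z_i,r_i)\,\phi_i^\top\nu(\{s_i'\}).$$

Multiply it by the constant

$$e^{-2n}=\prod_s\exp\big(-n\,\mathbb P(s_1=s)-n\,\bar\phi^\top\nu(\{s\})\big),$$

where $\bar\phi$ is that of the block model, and collect the factors by state. Up to a function of the data alone, the result is $L_\vartheta\prod_sP_{\tau(s)}(y_s)$. Here the product is over non-balancing states, $y_s$ is the record of $s$, and $L_\vartheta$ collects the balancing states.

The parameters in $L_\vartheta$ vary by $O(1/n)$. By the law of large numbers, the gradient of $\log L_\vartheta$ in these parameters is $o_P(n)$. Hence $L_\vartheta/L_0\to1$ in probability under each of the laws considered.

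Put $\varpi_\tau(y)=\kappa_\tau P_\tau(y)/\sum_{\tau'}\kappa_{\tau'}P_{\tau'}(y)$. Suppose each state independently receives a kind that has its descriptor. Let $p_0$ be the mass function of the vector of kind counts when the probabilities are proportional to $\kappa$. Let $p_1$ be the mass function when they are $\varpi(y_s)$. Averaging over assignments and applying Bayes' rule gives the exact identity

$$\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\frac{L_\vartheta}{L_0}\cdot\frac{p_1(k(\vartheta))/p_1(k(0))}{p_0(k(\vartheta))/p_0(k(0))}.\tag{15}$$

Under $\mathbb P_\vartheta$, the record of a state of kind $\tau$ is within $O(n^{-1/2})$ of $P_\tau$ in total variation. Indeed, Poisson approximation and self-loops each cost $O(1/n)$, and the feature law moves by $O(n^{-1/2})$. Also, changing one transition changes at most four records. By Efron–Stein, every bounded $g$ satisfies

$$\frac1n\sum_sg(y_s)=\sum_\tau\kappa_\tau\mathbb E_\tau g+O_P(n^{-1/2}).$$

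Since $\sum_\tau\kappa_\tau\mathbb E_\tau\varpi=\kappa$, the vector $H_n=n^{-1/2}(\sum_s\varpi(y_s)-k(0))$ is tight under each $\mathbb P_\vartheta$.

Below, integrals are against $\kappa_\tau P_\tau(dy)$. Let $\mathsf I$ be the indicator vector of $\tau$, and let $\bar{\mathsf I}$ be its conditional mean given $u$. The covariances of $p_0$ and $p_1$, divided by $n$, converge to

$$\Sigma_0=\int(\mathsf I-\bar{\mathsf I})^{\otimes2},\qquad\Sigma_1=\int(\mathsf I-\varpi)^{\otimes2}.$$

For each descriptor, a positive fraction of the states is unvisited. At such a state, $\varpi$ is positive on all kinds with that descriptor. So Lemma C.2 applies to $p_0$ and $p_1$, after one coordinate is dropped for each descriptor. Take inverses on the subspace of vectors that sum to zero within each descriptor. Then (15) gives the stated expansion with

$$\Delta_n=\dot\kappa^\top\Sigma_1^{-1}H_n,\qquad\mathcal I=\dot\kappa^\top(\Sigma_1^{-1}-\Sigma_0^{-1})\dot\kappa.$$

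The expansion also holds under $\mathbb P_\vartheta$, where $\Delta_n$ is tight. Hence $\mathbb P_\vartheta$ is contiguous to $\mathbb P_0$. By Le Cam's first lemma, every weak limit $\Delta$ of $\Delta_n$ under $\mathbb P_0$ satisfies $\mathbb Ee^{\vartheta\Delta}=e^{\vartheta^2\mathcal I/2}$ for all $\vartheta$. Thus $\Delta\sim\mathcal N(0,\mathcal I)$.

To bound $\mathcal I$, put $g=\Sigma_1^{-1}\dot\kappa$, $F=g^\top\varpi$ and $f_\tau=\mathbb E_\tau F$. Since $\varpi$ is the conditional mean of $\mathsf I$ given the record,

$$\Sigma_0f=\int(\mathsf I-\bar{\mathsf I})F=(\Sigma_0-\Sigma_1)g.$$

Hence $\Sigma_0(g-f)=\dot\kappa$, and so $\dot\kappa^\top f=\mathcal I$. The law of total variance gives

$$\|F\|^2=g^\top(\Sigma_0-\Sigma_1)g-f^\top\Sigma_0f=(g-f)^\top\Sigma_0f=\mathcal I.$$

Therefore $\mathcal I=\dot\kappa^\top f\le\|\dot\kappa\|_*\sqrt{\mathcal I}$. ∎

**Combining the three lemmas.** We have $\dot\psi^2>v'\mathcal I$. For any finite set of values of $\vartheta$, all the hard instances eventually lie in $\mathcal B_n(\Pi,\delta)$. The maximal risk is at least its average over relabelings. Lemma C.3 therefore gives the lower bound $\mathcal R_\ell(v')$. Let $v'\uparrow v(\Pi)$. ∎

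### B.3 Proof of Theorem 4.2

Until we pass to the limit, population quantities refer to $\mathsf P_n$. Constants do not depend on $n$ or on the dictionary index $j$.

**Step 1: leave-one-out identities.** Let $f_j^\perp$ be the residual of $f_j$ after projection onto the linear functions in $L^2(\rho)$. Let $h_j^{(-i)}(s)$ be $h_j$ evaluated at state $s$ without transition $i$, so that $h_{ij}=h_j^{(-i)}(s_i')$. Put $\bar h_j=\mathbb E\int h_j^{(-1)}d\nu$, and define

$$U_{ij}=f_j^\perp(\phi_i)\,h_{ij},\qquad C_{ij}=f_j^\perp(\phi_i)\,(h_{ij}-\phi_i^\top\bar h_j),$$

$$y_i=\gamma\,c^\top\Lambda^{-1}\phi_i\,\big(V(u_i')-\phi_i^\top A\theta\big).$$

Define $B_i$ like $\widehat B_i$, with $f_j^\perp(\phi_l)$ in place of $\widehat f_{lj}$.

Given $s_i'$, the feature $\phi_i$ has law $\rho_\xi$, and $\int f_j^\perp d\rho_\xi=0$ for every $\xi$. Consequently,

$$\mathbb E[U_i|X_{-i}]=\mathbb E[C_i|X_{-i}]=0.\tag{16}$$

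Integrating over $s_i'$ instead gives

$$\mathbb E[C_{ij}\mid X_{-i},s_i,a_i,z_i,r_i]=f_j^\perp(\phi_i)\,\phi_i^\top\Big(\int h_j^{(-i)}d\nu-\bar h_j\Big).\tag{17}$$

The last factor is centered and independent of $X_i$. Replacing another transition changes it by at most four terms of order $\mu(\{s\})/(1+n_s)$, where $n_s$ counts the remaining transitions that touch $s$. By (21) and Efron–Stein, its $L^2$ norm is $O(n^{-1/2})$.

Deleting transition $i$ changes $\sum_lC_l$ by $C_i+B_i$. By (16), $C_i$ is orthogonal to every function of $X_{-i}$. Therefore

$$G_n(t):=\frac1n\mathrm{Var}\sum_i(y_i+t^\top C_i)=\mathbb E\big[(y_1+t^\top C_1)^2+(t^\top C_1)(t^\top B_1)\big].\tag{18}$$

Deleting transition $i$ changes $R_n$ by a bounded quantity that does not involve $s_i'$. So (16) and (17) give $\mathbb E[C_{ij}R_n]=O(n^{-1/2})$. Also $\mathbb E[y_iR_n]=0$. Thus, for $q$ and $t$ of norm $\widetilde O(1)$, the centered statistic

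$$T_n(q,t)=q^\top R_n+\sum_i(y_i+t^\top C_i)$$

has $\mathrm{Var}\,T_n(q,t)/n=q^\top\Omega_nq+G_n(t)+o(1)$.

**Step 2: estimated weights and normality.** Suppose a transition is added at a state that is touched by $n_s$ others. This affects only those transitions, and it changes each of their $h_{ij}$ by $O(1/n_s)$. It also changes each of their $B_{ij}$ by $O(1/n_s)$, because the change consists of at most one first difference and $n_s$ second differences of $h_j$.

It follows that $\sum_i\phi_ih_{ij}$ has bounded differences, and so do the sums over $i$ of the coefficients in (18). By Efron–Stein, all the regression coefficients in the estimator have error $\widetilde O_P(n^{-1/2})$. The coefficients of $\widehat G-G_n$ are therefore $\widetilde O_P(n^{-1/2})$ as well.

Let $q_n$ and $t_n$ solve the penalized problems defining $\widehat q$ and $\widehat t$, with $\Omega_n,D,c,G_n$ in place of the estimates. These problems have curvature at least $1/\log n$. With Lemma A.1, this gives

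$$\|q_n\|+\|t_n\|=\widetilde O(1),\qquad\|\widehat q-q_n\|+\|\widehat t-t_n\|=\widetilde O_P(n^{-1/2}).$$

Since $\frac1n\sum_i\bar\iota_i\phi_i^\top=\widehat D$ and $\widehat D^\top\widehat q=\widehat c$, the resolvent identity gives exactly

$$\widehat\psi-\psi=\frac{\widehat q^{\,\top}R_n}{n}+\gamma\,\widehat c^{\,\top}(\widehat A-A)\theta+\frac1n\sum_i\widehat t^{\,\top}\widehat C_i.$$

The middle term is $\frac1n\sum_iy_i+O_P(1/n)$. For the last term, $\sum_i\widehat f_{ij}\phi_i=0$ implies

$$\sum_i\widehat C_{ij}=\sum_iC_{ij}-\Big(\frac1n\sum_if_j^\perp(\phi_i)\phi_i\Big)^{\!\top}\widehat\Lambda^{-1}\sum_i\phi_i(h_{ij}-\phi_i^\top\bar h_j)=\sum_iC_{ij}+\widetilde O_P(1).$$

Hence $\sqrt n(\widehat\psi-\psi)=n^{-1/2}T_n(q_n,t_n)+o_P(1)$.

Put $v_n=q_n^\top\Omega_nq_n+G_n(t_n)$. Comparison with $t=0$ and a bounded feasible $q$ shows that $v_n$ is bounded. By the difference bounds on $h_j$, the statistic $\sum_i(y_i+t_n^\top C_i)$ is $\widetilde O(1)$-local, with the states as sites. Lemmas A.1 and C.1 prove claim 1. The estimates above prove claim 2.

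**Step 3: the limit for fixed weights.** Lemma A.1 and the rank condition give $\limsup q_n^\top\Omega_nq_n\le v_R$. It remains to find fixed, finitely supported vectors $t$ with $\limsup G_n(t)\le v_P+\varepsilon$, for every $\varepsilon>0$.

Let $\alpha$ attain (5), and write $b=b_\alpha$. Put

$$y^\circ(u,\phi)=\phi^\top\Lambda^{-1}b(u),\qquad g(u,N,\phi)=\sum_jt_j\,h_j(u,N)f_j^\perp(\phi).$$

Let $y_i^\circ$ and $g_i=t^\top U_i$ be their values at transition $i$.

The sums $\sum_i(y_i^\circ+g_i)$ and $\sum_i(y_i+t^\top C_i)$ differ by an additive function of the $\phi_i$. By (16) and (17), the second sum is uncorrelated with every such function. It therefore has the smaller variance, and

$$G_n(t)\le\mathbb E(y_1^\circ+g_1)^2+(n-1)\,\mathbb Eg_1g_2.$$

By (16),

$$\mathbb Eg_1g_2=\mathbb E\big[(g_1-g_1^{(-2)})(g_2-g_2^{(-1)})\big].\tag{19}$$

The product vanishes unless $s_1'=s_2'$ or the two transitions form a cycle $s\to s'\to s$.

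A transition from $s$ to $s'$ has probability $O(\mu(\{s\})\mu(\{s'\}))$. By Cauchy–Schwarz and (21), cycles therefore contribute $O(1/n)$ to $(n-1)\mathbb Eg_1g_2$. Given that $s_1'$ has type $\tau$, the event $s_1'=s_2'$ contributes $O(\min(\lambda,1/\lambda))$.

Now take a convergent sequence of types. If the limit has $\lambda<\infty$, the marks at the state converge in law to a Poisson sample, and self-loops are negligible. If $\lambda=\infty$, the averages in $h_j$ converge to their means under the mark law $\omega+(\phi^\top\zeta)\rho$. In that case we evaluate $g$ at these means. All the conditional expectations are bounded. So $\Pi_n(\mathsf P_n)\to\Pi$ gives

$$\limsup_nG_n(t)\le\mathbb E_{\rm in}\Big[(y_1^\circ+g_1)^2+\mathbf 1_{\{m<\infty\}}(m-1)\,\mathbb E[g_1g_2\mid\tau,Y]\Big].\tag{20}$$

On the right, $g_i$ is evaluated at $\phi_i$, with $N$ consisting of $W$ and the other $m-1$ features. By the argument for (19), the second term is bounded. Given $(\tau,Y)$ with $m<\infty$, the bracket has mean

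$$(b^\top\xi)^2+\frac{\mathrm{Var}_\xi F}{m},\qquad F=\sum_{i\le m}(y_i^\circ+g_i).$$

This is the objective in (7).

**Step 4: the dictionary is rich enough.** Fix $m<\infty$, and let $F$ be the function (11) for $b(u)$. It is bounded and measurable in $Y$, and it approaches the infimum in (7) as $\eta\to0$.

Let $\mathsf Q_i$ be the projection onto linear functions in $L^2(\rho)$, acting on $\phi_i$. Both $F$ and $\sum_iy_i^\circ$ satisfy (6). Their difference $F_0$ is symmetric, so $\mathsf Q_1\cdots\mathsf Q_mF_0=0$. Telescoping gives

$$F_0=\sum_i(I-\mathsf Q_i)\,\mathsf Q_1\cdots\mathsf Q_{i-1}F_0.$$

Average this identity over permutations. We obtain $F_0=\sum_ig^*(Y,\phi_{-i},\phi_i)$, where $g^*$ is bounded, symmetric in $\phi_{-i}$, and orthogonal to linear functions of its last argument.

For a fixed value of $|N|$, the averages in the dictionary separate multisets. By the Stone–Weierstrass theorem, finite sums $\sum_jt_jh_jf_j$ approximate $g^*$ in $L^2(\mathrm{law}(Y)\otimes\rho^{\otimes m})$. Replacing $f_j$ by $f_j^\perp$ does not increase the error. For fixed $m$, the actual law has a bounded density with respect to this product measure. So, for any fixed $R_0$, the dictionary approaches the infimum (7) on $\{|N|\le R_0\}$, using functions that vanish elsewhere.

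On $\{m=\infty\}$, the limiting averages determine $\Lambda\zeta$, and hence $\xi$. Apply the same argument to (11) with $m=1$ and $M=\xi$. It gives a polynomial $g_\infty$ whose contribution to (20) is arbitrarily close to $\mathbb E_{\rm in}[b^\top\Gamma b;m=\infty]$.

Use $\mathbf 1\{|N|>R_1\}\,g_\infty$, which lies in the span of the dictionary, and put $g=0$ for $R_0<|N|\le R_1$. The remaining contributions to (20) are at most

$$C\,\mathbb P_{\rm in}(R_0<|N|<\infty)+C(g_\infty)\,\mathbb P_{\rm in}(R_1<|N|<\infty).$$

They are arbitrarily small for large $R_0$ and $R_1$. This proves claim 3.

If the upper bound in the last display of the theorem failed, we could choose $\delta_j\to0$, $n_j\to\infty$ and instances in $\mathcal B_{n_j}(\Pi,\delta_j)$ that contradict claims 1 and 3. The matching lower bound is Theorem 4.1. ∎

### B.4 Proof of Proposition 4.2

Here $v_R=0$, $\theta=w$, $c=e_3/(1-\gamma)$ and $\bar\phi=(\frac38,\frac38,\frac14)$. The initial state has $V=0$. Each of the $S$ further states is entered with probability $3/(4S)$. It has $V=\pm1$ and $\xi\in\{\frac83e_1,\frac83e_2\}$, and the sign is independent of $\xi$.

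Thus $\mathbb E_{\rm in}[V\Gamma]=0$, and $\alpha=0$ is optimal. The same is true for the two comparison bounds. Hence

$$v_P=\frac{\gamma^2}{(1-\gamma)^2}\cdot\frac34\,\mathbb E_{\rm in}[\Gamma_{33}\mid V\ne0].$$

For $m=1$ we have $M=\frac43(e_1+e_2)$, and

$$J_1(M)=\frac1{32}\begin{pmatrix}9&0&3\\0&9&3\\3&3&6\end{pmatrix},\qquad\big(J_1(M)^{-1}\big)_{33}=8.$$

This also gives $v_P^{\rm agg}$.

For $j=1,2$, let $E_j=\{e_j,\frac12(e_j+e_3)\}$. Let $g_j$ equal $-4$ and $8$ at these two points, and zero elsewhere. Then $\int g_j\phi\,d\rho=e_3$. All features that enter a given one of the $S$ states lie in a single set $E_j$. Using $g_{3-j}$ in (12) shows that $v_P^{\rm cl}=0$.

For $2\le m<\infty$, the symmetrization of

$$m\big[g_1(\phi_1)\mathbf 1\{\phi_2\in E_2\}+g_2(\phi_1)\mathbf 1\{\phi_2\in E_1\}\big]$$

is unbiased for $e_3$ and vanishes almost surely at these states. By (7), $\Gamma_{33}=0$. Since $\mathbb P_{\rm in}(m=1\mid V\ne0)=e^{-3x/4}$, the formula for $v$ follows.

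In this example $z$ determines $\phi$, so the two-stage estimator is ordinary least squares. The last claim follows from Proposition 4.1. ∎

## C Auxiliary Lemmas

Suppose each transition touches at most two *sites*. Consider a sum over sites of functions of the transitions touching each site, with untouched sites contributing zero. Call the sum *$K$-local* if, under adding transitions, each function has first differences at most $K$ and second differences at most $K/(1+k)$. Here $k$ is the current number of transitions at the site.

For $B\sim\mathrm{Bin}(n-2,p)$ we use the inequality

$$\mathbb E\frac{p^2}{(1+B)^2}\le\mathbb E\frac{2p^2}{(1+B)(2+B)}\le\frac2{n(n-1)}.\tag{21}$$

**Lemma C.1 (Normal Approximation).** Let $T$ be a sum of two $K$-local statistics of $n$ i.i.d. transitions. Suppose $K=\widetilde O(1)$ and $\mathrm{Var}\,T=O(n)$. Then the bounded Lipschitz distance between the law of $(T-\mathbb ET)/\sqrt n$ and $\mathcal N(0,\mathrm{Var}\,T/n)$ tends to zero.

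*Proof.* Let $\nabla_iT$ be $T$ minus its value when $X_i$ is replaced by an independent copy $X_i'$. The martingale differences $d_i=\mathbb E[\nabla_iT|X_1,\dots,X_i]$ are $O(K)$. Put $\sigma_i^2=\mathbb E[d_i^2|X_1,\dots,X_{i-1}]$.

For $j<i$, replacing $X_j$ changes $\sigma_i^2$ by at most $O(K)$ times

$$\mathbb E\big[\,|\nabla_i\nabla_jT|\ \big|\ X_1,\dots,X_{i-1},X_j'\big].$$

The mean of $|\nabla_i\nabla_jT|$ over $(X_i,X_i')$ is at most $O(K)\sum p/(1+B)$. The sum runs over the sites touched by $X_j$ or $X_j'$. For each site, $p$ is the probability of touching it, and $B$ counts the other $n-2$ transitions that do so.

By (21) and Jensen's inequality, the change in $\sigma_i^2$ has second moment $O(K^4/n^2)$. Efron–Stein gives $\mathrm{Var}\,\sigma_i^2=O(K^4/n)$. Hence $\frac1n\sum_i\sigma_i^2-\frac1n\mathrm{Var}\,T\to0$ in $L^2$. Apply the martingale central limit theorem along subsequences on which $\mathrm{Var}\,T/n$ converges. ∎

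**Lemma C.2 (Local Limit Theorem).** Let $T$ be a sum of $O(n)$ independent, uniformly bounded vectors in $\mathbb Z^p$, with $\mathrm{Cov}(T)/n\to\Sigma$. Suppose there is $\eta>0$ such that, for each coordinate vector $e_l$, at least $\eta n$ summands give probability at least $\eta$ to each of two points differing by $e_l$. Then $\Sigma\succ0$, and

$$\sup_k\Big|n^{p/2}\,\mathbb P(T=k)-\varphi_\Sigma\Big(\frac{k-\mathbb ET}{\sqrt n}\Big)\Big|\to0,$$

where $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

*Proof.* The hypothesis gives $\Sigma\succ0$. It also bounds the modulus of the characteristic function of $T$ by $e^{-\eta'n\|x\|^2}$ on $[-\pi,\pi]^p$, for some $\eta'>0$. Apply Fourier inversion, rescale by $\sqrt n$, and use the central limit theorem with dominated convergence. ∎

**Lemma C.3 (Hájek–Le Cam).** Suppose the laws $\mathbb P_\vartheta$, $\vartheta\in\mathbb R$, have the expansion of Lemma B.3. Suppose also that $\sqrt n(\psi_\vartheta-\psi_0)\to\vartheta\dot\psi$, with $\dot\psi^2>v'\mathcal I$. Then, for every loss and all estimators $T_n$,

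$$\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\vartheta\in\Theta}\mathbb E_\vartheta\,\ell\big(\sqrt n(T_n-\psi_\vartheta)\big)\ge\mathcal R_\ell(v').$$

*Proof.* Give the estimator an additional independent Gaussian observation, so that the total information is $\dot\psi^2/v'$. The claim is then the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). ∎
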